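# Identifiability of logistic regression with non-Gaussian Berkson error: when four points suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** In logistic regression with a normal Berkson error, Shklyar proved that any two values of the observed regressor identify the coefficients if the error variance is known, and that any four do so if it is unknown. We determine all symmetric unimodal error laws of finite variance for which these statements hold.

Write the error density as $e^{-W}$. The two-point statement holds if and only if $W$ is convex. The four-point statement holds if and only if $W'$ vanishes at the origin and is convex to the right of it. This is the condition behind the Griffiths–Hurst–Sherman (GHS) inequality for ferromagnets. When it fails, even five points may be insufficient.

The main tool is a concavity theorem for the conditional mean of one summand given the sum. It extends the single-spin GHS inequality for unimodal spins from the Gaussian kernel to every symmetric Pólya frequency kernel.

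**Keywords:** logistic regression, Berkson model, identifiability, GHS inequality, kurtosis order

**MSC:** 62J12, 60E15

## 1 Introduction

**Statistical model.** An experimenter sets the value $X_n^{\rm obs}$, but the regressor that acts on the subject is $X_n=X_n^{\rm obs}+\tau\varepsilon_n$, where $\tau\ge0$. The binary response satisfies
$$
\mathsf P(Y_n=1\mid X_n^{\rm obs},X_n)=\Lambda(\beta_0+\beta_1X_n),\qquad \Lambda(x)=\frac{e^x}{1+e^x}.
$$
Trials are independent, and $\varepsilon_n$ is a copy of a random variable $\varepsilon$, independent of $X^{\rm obs}_n$. Only $X_n^{\rm obs}$ and $Y_n$ are recorded. Our standing assumption is:

*The variable $\varepsilon$ has variance 1 and a known even density $g$ that is nonincreasing on $(0,\infty)$.*

Densities that agree almost everywhere are regarded as equal.

A *$k$-point design* is a set of $k$ distinct values of $X^{\rm obs}$. It *identifies* a parameter if the response probabilities at these values determine that parameter, everywhere in the parameter space. For known $\tau$, the parameter is $\vec\beta=(\beta_0,\beta_1)$. For unknown $\tau$, it is $(\vec\beta,\sigma)$ with $\sigma=|\beta_1|\tau$, since $\tau$ has no effect when $\beta_1=0$.

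For normal $\varepsilon$, every two-point design is identifying in the first case and every four-point design in the second [11, 12]. However, Berkson errors often come from rounding or from bounded tolerances, and then they are not normal. We ask which property of the normal law is responsible for the numbers two and four. For two, it is log-concavity (Theorem 3). For four, it is the following condition (Theorem 5, the main result).

**(G)** *For some $I\in(0,\infty]$, the density equals $e^{-W}$ on $(-I,I)$ and vanishes elsewhere. The function $W$ is even and continuously differentiable, and $W'$ is nonnegative and convex on $[0,I)$.*

For example, a uniform error satisfies (G), while a triangular one does not. Asymmetric and multimodal errors are not classified here.

**Overview.** Binary regression with Berkson error was studied by Burr [1]. The closest work is that of Shklyar [11, 12]. From [12] we take the reduction to a quantile–quantile curve and the idea of differentiating with respect to the size of the error. The analysis there uses the heat equation and a cumulant formula, both particular to the normal law. Dunsmuir and He [2] consider the same normal-error response curve on a connected set of regressors. Schennach [9] identifies Berkson models nonparametrically with the help of an instrument.

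Griffiths, Hurst and Sherman [6] proved that the magnetization of an Ising ferromagnet is concave in a positive field. Ellis, Monroe and Newman [4] extended this to even spin densities $e^{-W}$ with $W'$ convex on the half-line. Ellis and Newman [5] showed that this condition, completed by its limiting cases, is necessary. For a single spin, these results concern $\mathsf E[\xi\mid\xi+\eta=x]$ with $\eta$ normal. Lemma 10 of [12] concerns the same function with $\xi$ normal and $\eta$ logistic. In our Theorem 9 neither summand has to be normal.

Monotonicity of this conditional mean is due to Efron [3]; see [8] for extensions. We also use Schoenberg's method of counting sign changes [10], and the comparison of distributions that we obtain is van Zwet's kurtosis order [13]. Theorem 3 is the easier of our two characterizations. It is akin to the link between log-concavity and dispersivity found by Lewis and Thompson [7].

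## 2 The logistic function smoothed by the error density

Let $f=\Lambda'$, and let $\lambda$ have density $f$ and be independent of $\varepsilon$. The cdf of $\lambda+\sigma\varepsilon$ is
$$
L(x,\sigma)=\mathsf E\,\Lambda(x-\sigma\varepsilon).
$$
By the symmetry of $\varepsilon$,
$$
\mathsf P(Y_n=1\mid X_n^{\rm obs}=x)=L(\beta_0+\beta_1x,\ |\beta_1|\tau).
$$
Put
$$
m_\sigma(x)=\mathsf E[\varepsilon\mid\lambda+\sigma\varepsilon=x]
=\frac{\mathsf E\,\varepsilon f(x-\sigma\varepsilon)}{\mathsf E\,f(x-\sigma\varepsilon)},
$$
and define the quantile–quantile curve $\phi_{s,t}$ by
$$
L(\phi_{s,t}(x),t)=L(x,s),\qquad s,t\ge0. \tag{1}
$$
Primes on $m_\sigma$ and $\phi_{s,t}$ denote derivatives in $x$.

The derivatives of $\Lambda$ are bounded and $\mathsf E\varepsilon^2<\infty$. Hence $L$ is of class $C^2$, and $m_\sigma(x)$ and $m'_\sigma(x)$ are jointly continuous. Both $\Lambda$ and $f$ are bounded and holomorphic in the strip $|\operatorname{Im}x|<\pi/2$, so $m_\sigma$ and $\phi_{s,t}$ are real analytic in $x$. These two functions are odd, and $\phi_{s,t}$ is an increasing bijection of $\mathbb R$.

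**Lemma 1.** *Let $0\le s<t$.*

(a) *We have $\partial_t\phi_{s,t}(x)=m_t(\phi_{s,t}(x))$ and*
$$
\ln\phi'_{s,t}(x)=\int_s^t m'_\sigma(\phi_{s,\sigma}(x))\,d\sigma. \tag{2}
$$

(b) *We have $m_t'>0$ and $\phi_{s,t}'>1$.*

(c) *If $s>0$, then $\phi_{s,t}(x)\le tx/s$ for $x\ge0$.*

(d) *For fixed $x$, $\phi_{0,t}(x)=x+\frac12t^2\tanh(x/2)+o(t^2)$ as $t\to0$.*

*Proof.* (a) Since $\partial_\sigma L=-m_\sigma\,\partial_xL$, the first formula follows by differentiating (1) in $t$. Thus $\phi_{s,t}(x)$ solves a differential equation in $t$ with initial value $\phi_{s,s}(x)=x$. Differentiation with respect to the initial value gives (2).

(b) We have $f'(y)/f(y)=-\tanh(y/2)$. Therefore $m_t'(x)$ is the conditional covariance of $\varepsilon$ and $\tanh((t\varepsilon-x)/2)$, given $\lambda+t\varepsilon=x$. Both are strictly increasing functions of $\varepsilon$, so the covariance is positive. Now use (2).

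(c) Let $F$ be the cdf of $\varepsilon$. For $y\ge0$, the probability
$$
\mathsf P(\varepsilon+a\lambda\le y)=\tfrac12\mathsf E\bigl[F(y+a|\lambda|)+F(y-a|\lambda|)\bigr]
$$
is nonincreasing in $a\ge0$, because $g(y+r)\le g(y-r)$ for almost all $r>0$. Take $y=x/s$ and compare $a=1/t$ with $a=1/s$. This gives $L(tx/s,t)\ge L(x,s)$.

(d) By Taylor's formula, $L(y,t)=\Lambda(y)+\frac12t^2f'(y)+o(t^2)$ uniformly in $y$. Equate this to $\Lambda(x)$ and solve for $y$. ∎

**Lemma 2.** *Suppose that $(\vec\beta^{(1)},\tau^{(1)})$ and $(\vec\beta^{(2)},\tau^{(2)})$ give the same response probabilities on a $k$-point design, $k\ge2$. Label them so that $s=|\beta_1^{(1)}|\tau^{(1)}\le t=|\beta_1^{(2)}|\tau^{(2)}$.*

*If $s=t$, then $\vec\beta^{(1)}=\vec\beta^{(2)}$. If $s<t$, then $\beta_1^{(1)}\beta_1^{(2)}>0$, and the graph of $\phi_{s,t}$ has $k$ points on a line of slope $\beta_1^{(2)}/\beta_1^{(1)}$.*

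*Proof.* At every design point,
$$
\phi_{s,t}\bigl(\beta_0^{(1)}+\beta_1^{(1)}x\bigr)=\beta_0^{(2)}+\beta_1^{(2)}x.
$$
If $s=t$, then $\phi_{s,t}$ is the identity. If $s<t$, then $\beta_1^{(2)}\ne0$. Since $\phi_{s,t}$ is increasing, $\beta_1^{(1)}$ is then nonzero and of the same sign. ∎

## 3 Identifiability for known error variance

**Theorem 3.** *Let $\tau>0$ be known. Every two-point design identifies $\vec\beta$ if and only if $g$ is log-concave.*

We use the following case of Efron's theorem [3]: if $\xi$ and $\eta$ are independent and have log-concave densities, then $\mathsf E[\xi\mid\xi+\eta=x]$ is nondecreasing in $x$.

*Proof.* For $0<s<t$, put $D_{s,t}(z)=\phi_{s,t}(z)-tz/s$. By Lemma 2, every two-point design is identifying if all these functions are injective. Conversely, suppose that $D_{s,t}(z_1)=D_{s,t}(z_2)=c$ with $z_1\neq z_2$. Then the coefficient vectors $(0,s/\tau)$ and $(c,t/\tau)$ give the same probabilities at the two points $\tau z_i/s$. So we must decide when all $D_{s,t}$ are injective.

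Let $g$ be log-concave. By Efron's theorem,
$$
\mathsf E[\lambda\mid\lambda+\sigma\varepsilon=x]=x-\sigma m_\sigma(x)
$$
is nondecreasing, that is, $m_\sigma'\le1/\sigma$. By (2), $D_{s,t}$ is nonincreasing. If it were not injective, it would be constant on an interval. Being analytic and odd, it would then vanish identically. This would make $\varepsilon+\lambda/s$ and $\varepsilon+\lambda/t$ equal in distribution, although their variances differ.

Now let all $D_{s,t}$ be injective. They are then strictly monotone, and by Lemma 1(c) they are decreasing. By (2),
$$
\int_s^t\Bigl(m'_\sigma(\phi_{s,\sigma}(x))-\frac1\sigma\Bigr)d\sigma\le0 .
$$
Dividing by $t-s$ and letting $t\downarrow s$, we get $sm_s'\le1$. By Lemma 8(a) in Appendix A, $g$ is log-concave. ∎

## 4 Identifiability for unknown error variance

There is no error law for which all three-point designs are identifying. Indeed, take $s<t$ and $c=\phi_{s,t}(1)$. The triples $(\beta_0,\beta_1,\tau)=(0,1,s)$ and $(0,c,t/c)$ give the same probabilities on $\{-1,0,1\}$.

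We say that a function has at least $n$ sign changes if it takes nonzero values of alternating signs at some $n+1$ increasing points. The next lemma is used in both directions of the main theorem.

**Lemma 4.** *Let $\psi$ be odd, continuous and nondecreasing, with $\psi(x)=o(x)$ as $x\to\infty$. Suppose that $c_0+c_1x-\psi(x)$ has at most four sign changes whenever $c_0\in\mathbb R$ and $c_1>0$. Then $\psi$ is concave on $[0,\infty)$.*

*Proof.* First, $\psi(x)/x$ is nonincreasing on $(0,\infty)$. Otherwise there are $0<x_1<x_2$ and $c_1>0$ with $\psi(x_1)/x_1<c_1<\psi(x_2)/x_2$. For large $R$, the function $c_1x-\psi(x)$ then alternates in sign at the six points $-R,-x_2,-x_1,x_1,x_2,R$.

Suppose that $\psi$ is not concave on $[0,\infty)$. Then there are $0<x_1<x_2<x_3$ such that the chord $c_0+c_1x$ over $[x_1,x_3]$ lies strictly above the graph at $x_2$. Monotonicity of $\psi$ gives $c_1\ge0$, and monotonicity of $\psi(x)/x$ gives $c_0\ge0$. Equality in either case would make the graph coincide with the chord, so both numbers are positive.

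Decrease $c_0$ slightly. For large $R$, the function $c_0+c_1x-\psi(x)$ now alternates in sign at the six points $-R,0,x_1,x_2,x_3,R$, a contradiction. ∎

**Theorem 5.** *Let $\tau\ge0$ be unknown. The following statements are equivalent.*

1. *The density $g$ satisfies* (G).
2. *For all $0\le s<t$, the function $\phi_{s,t}$ is strictly concave on $[0,\infty)$.*
3. *Every four-point design identifies $(\vec\beta,\sigma)$.*
4. *Every five-point design identifies $(\vec\beta,\sigma)$.*
5. *For all $\sigma>0$, the function $m_\sigma$ is concave on $[0,\infty)$.*

Statement 2 says that $\lambda+\sigma\varepsilon$ decreases strictly in van Zwet's kurtosis order as $\sigma$ grows.

*Proof.* **1 ⇒ 2.** Apply Theorem 9 of Appendix B with $\xi=\sigma\varepsilon$ and $\eta=\lambda$. It shows that $m_\sigma$ is concave on $[0,\infty)$ for $\sigma>0$.

Under (G), either $I<\infty$ or $W'$ grows at least linearly. Thus $\varepsilon$ has all exponential moments. Since $e^{-|u|}\le f(x-u)/f(x)\le e^{|u|}$,
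$$
|m_\sigma(x)|\le\frac{\mathsf E\,|\varepsilon|e^{\sigma|\varepsilon|}}{\mathsf E\,e^{-\sigma|\varepsilon|}}<\infty. \tag{3}
$$
So $m_\sigma$ is bounded, analytic and strictly increasing, and therefore it is not affine on any interval. Hence $m'_\sigma$ is strictly decreasing on $[0,\infty)$. By (2), so is $\phi'_{s,t}$.

**2 ⇒ 3.** Here we argue as in [12, Lemma 4]. The even function $\phi'_{s,t}$ takes each value at most twice. By Rolle's theorem, the graph of $\phi_{s,t}$ has at most three points on any line. Apply Lemma 2.

**3 ⇒ 4.** Every five-point design contains a four-point design.

**4 ⇒ 5.** We proceed in four steps, with $0\le s<t$.

*Step 1. The graph of $\phi_{s,t}$ has at most four points on any line.* Suppose that $\phi_{s,t}(x)=c_0+c_1x$ at five points. Then $c_1>0$, and the triples $(0,1,s)$ and $(c_0,c_1,t/c_1)$ give the same probabilities at these points. Their values of $\sigma$ are $s$ and $t$, contrary to statement 4.

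*Step 2. The ratio $\phi_{s,t}(x)/x$ is strictly decreasing on $(0,\infty)$.* If it took the same value at $x_1\neq x_2$, the points of the graph over $0,\pm x_1,\pm x_2$ would be collinear. So the ratio is strictly monotone. Its direction is given by the sign of
$$
\tfrac12\phi_{s,t}(2)-\phi_{s,t}(1).
$$
This expression is continuous and nonzero on the connected set $\{0\le s<t\}$. By Lemma 1(d), it is negative for $s=0$ and small $t$. Hence it is always negative.

*Step 3. The ratio tends to 1 as $x\to\infty$.* By Step 2 and Lemma 1(b), the limit $\kappa(t)=\lim_{x\to\infty}\phi_{0,t}(x)/x$ exists and lies in $[1,\infty)$. Since $1-L(\phi_{0,t}(x),t)=1-\Lambda(x)\sim e^{-x}$,
$$
-\frac1y\ln\bigl(1-L(y,t)\bigr)\to\frac1{\kappa(t)},\qquad y\to\infty .
$$
Put $\theta=\sup\{r\ge0:\mathsf Ee^{r\varepsilon}<\infty\}$. By independence,
$$
\frac1{\kappa(t)}=\sup\bigl\{r\ge0:\mathsf Ee^{r(\lambda+t\varepsilon)}<\infty\bigr\}=\min(1,\theta/t).
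$$
In particular, $\theta>0$. Moreover, $\phi_{s,t}=\phi_{0,t}\circ\phi_{0,s}^{-1}$, so $\phi_{s,t}(x)/x\to\kappa(t)/\kappa(s)$, where $\kappa(0)=1$.

Suppose that $\theta<\infty$, and take $\theta<s<t$. The limit is then $t/s$. By Step 2, $\phi_{s,t}(x)>tx/s$ for $x>0$, which contradicts Lemma 1(c). Thus $\theta=\infty$ and $\kappa\equiv1$.

*Step 4. Concavity.* By Lemma 1(b) and Steps 1 and 3, the function $\phi_{s,t}(x)-x$ satisfies the hypotheses of Lemma 4. It is therefore concave on $[0,\infty)$. By Lemma 1(a), so is the pointwise limit
$$
m_s(x)=\lim_{t\downarrow s}\frac{\phi_{s,t}(x)-x}{t-s}.
$$

**5 ⇒ 1.** This is Lemma 8(b). ∎

**Corollary 6.** *Let the $X_n^{\rm obs}$ be i.i.d. and $\tau$ be unknown. If* (G) *holds and the support of $X_1^{\rm obs}$ has at least four points, then the law of $(X_1^{\rm obs},Y_1)$ determines $(\vec\beta,\sigma)$. If* (G) *fails, the conclusion is false for some regressor with five support points.*

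*Proof.* Response curves are continuous. Hence two of them give the same joint law exactly when they agree on the support of $X_1^{\rm obs}$. Apply Theorem 5. ∎

**Examples.** Condition (G) is invariant under rescaling. Computing $W'$ gives the following table.

| Error law, up to scale | Two points always suffice ($\tau$ known) | Four points always suffice ($\tau$ unknown) |
|---|---|---|
| normal, symmetrically truncated normal | yes | yes |
| uniform; $(1-u^2)^q$ on $(-1,1)$, $q>0$ | yes | yes |
| $\exp(-\lvert u\rvert^q)$, $q\ge2$ | yes | yes |
| $\exp(-\lvert u\rvert^q)$, $1\le q<2$ | yes | no |
| triangular, logistic | yes | no |
| Student, more than 2 degrees of freedom | no | no |

The normal law, for which $W'$ is linear, lies on the boundary of (G). An arbitrarily small perturbation of it can destroy every bound on the number of points.

**Proposition 7.** *Let $0<\delta<1$, and let $\varepsilon$ be a multiple of a variable $\xi$ whose density is proportional to the log-concave function $\exp(-u^2/2+\delta\cos u)$. If $\tau$ is unknown, then for every $k$ some $k$-point design fails to identify $\beta_1$.*

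*Proof.* Let $p$ be the density of $\xi$, and let $F_a$ be the cdf of $\xi+a\lambda$. Since $\mathsf E\lambda^2=\pi^2/3$, we have $F_a=F_0+\frac{\pi^2a^2}{6}p'+o(a^2)$ uniformly as $a\to0$. Put $c=1+\pi^2a^2/2$. As $-p'(x)/p(x)=x+\delta\sin x$, we obtain for each fixed $x$
$$
F_{2a}^{-1}(F_a(x))-cx=\tfrac12\pi^2a^2\delta\sin x+o(a^2).
$$
For small $a$, this alternates in sign at the points $\pi/2+j\pi$, $0\le j\le k$. So the equation $F_a(x)=F_{2a}(cx)$ has at least $k$ solutions. Its two sides are
$$
\mathsf E\,\Lambda\Bigl(\frac1a(x+\xi)\Bigr)\qquad\text{and}\qquad\mathsf E\,\Lambda\Bigl(\frac c{2a}\Bigl(x+\frac\xi c\Bigr)\Bigr).
$$
These are response curves of the model with different slopes $1/a$ and $c/(2a)$. ∎

**Remark.** The GHS inequality allows bimodal densities, but in Theorem 5 the requirement $W'\ge0$ cannot be dropped. Let $\sigma=\sqrt{1+b^2}$ and $\sigma\varepsilon=Z+bS$, where $Z$ is standard normal and $S$ is an independent fair sign. For $Z+bS$ we have $W'(u)=u-b\tanh(bu)$, which is convex on $[0,\infty)$. As $b\to\infty$,
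$$
\sigma m_\sigma(b+y)-b=y-\mathsf E[\lambda\mid\lambda+Z+bS=b+y]\longrightarrow\mathsf E[Z\mid\lambda+Z=y].
$$
By oddness and the proof of 1 ⇒ 2, the limit is strictly convex for $y<0$. So statement 5 fails for large $b$. The proof of 4 ⇒ 5 used unimodality only to obtain $\theta=\infty$, which is true here. Hence statement 4 fails too.

## A Recovering the error density from $m_\sigma$

**Lemma 8.** (a) *If $\sigma m'_\sigma\le1$ for all $\sigma>0$, then $g$ is log-concave.*

(b) *If $m_\sigma$ is concave on $[0,\infty)$ for all $\sigma>0$, then $g$ satisfies* (G).

*Proof.* Put $a=1/\sigma$, and let $g_a$ be the density of $\varepsilon+a\lambda$. Then $g_a\to g$ in $L^1$ as $a\to0$. Define the odd function
$$
\alpha_a(y)=\frac{\mathsf E[\lambda\mid\varepsilon+a\lambda=y]}{a\,\mathsf E\lambda^2}
=\frac{\sigma y-\sigma m_\sigma(\sigma y)}{a\,\mathsf E\lambda^2}.
$$
It is nonnegative for $y\ge0$, because
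$$
\mathsf E\,\lambda g(y-a\lambda)=\tfrac12\mathsf E\,|\lambda|\bigl(g(y-a|\lambda|)-g(y+a|\lambda|)\bigr)\ge0 .
$$
In case (a), $\alpha_a$ is nondecreasing. In case (b), it is convex and nonnegative on $[0,\infty)$ and vanishes at 0, so it is again nondecreasing.

For $\varphi\in C_c^\infty(\mathbb R)$, dominated convergence and $\mathsf E\lambda=0$ give
$$
\int\varphi\,\alpha_ag_a
=\frac{\mathsf E\,\lambda\bigl(\varphi(\varepsilon+a\lambda)-\varphi(\varepsilon)\bigr)}{a\,\mathsf E\lambda^2}
\longrightarrow\int\varphi'g,\qquad a\to0. \tag{4}
$$
Let $I=\sup\{y:g(y)>0\}$ and $0<b<I$. Choose a nonzero $\varphi\ge0$ supported in $(b,I)$. Then
$$
\alpha_a(b)\int\varphi g_a\le\int\varphi\,\alpha_ag_a,\qquad\int\varphi g_a\to\int\varphi g>0 .
$$
By (4), $\alpha_a(b)$ stays bounded as $a\to0$.

By Helly's theorem, along some sequence $a\to0$ the functions $\alpha_a$ converge on $(-I,I)$, pointwise and locally boundedly, to an odd nondecreasing function $\alpha$. Passing to the limit in (4) shows that $g'=-\alpha g$ on $(-I,I)$ in the sense of distributions. Hence $g=e^{-W}$ there, with $W(y)=W(0)+\int_0^y\alpha$. This function is convex, which proves (a).

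In case (b), the limit $\alpha$ is also convex on $[0,I)$. It is continuous on $(0,I)$ by convexity, and at 0 because $0\le\alpha(y)\le y\alpha(b)/b$ for $0\le y\le b$. Thus (G) holds. ∎

## B The concavity inequality

The symmetric Pólya frequency densities [10] are the densities of the nondegenerate variables
$$
\eta=cZ+\sum_{j\ge1}b_j\eta_j,\qquad c,b_j\ge0,\quad\sum_j b_j^2<\infty. \tag{5}
$$
Here $Z$ is standard normal, each $\eta_j$ has the Laplace density $\frac12e^{-|y|}$, and all these variables are independent. The logistic law corresponds to $c=0$ and $b_j=1/j$, since its characteristic function is $\pi t/\sinh\pi t=\prod_j(1+t^2/j^2)^{-1}$.

In this appendix, $g$ is a density of arbitrary variance that satisfies (G).

**Theorem 9.** *Let $\xi$ have a density $g$ satisfying* (G), *and let $\eta$ be an independent variable of the form* (5). *Then*
$$
m(x)=\mathsf E[\xi\mid\xi+\eta=x]
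$$
*is concave on $[0,\infty)$.*

For normal $\eta$, this is the single-spin GHS inequality for the density $g$. For normal $\xi$ and logistic $\eta$, it is the nonstrict form of [12, Lemma 10].

The plan is to write $\mathsf E[\eta\mid\xi+\eta]$ as $\mathsf E[\chi(\xi)\mid\xi+\eta]$, with $\chi$ odd and convex on the half-line, and then to count sign changes.

Call $g$ *regular* if $I=\infty$, $W'$ is Lipschitz, and $W'(u)\ge\delta u$ on $[0,\infty)$ for some $\delta>0$. For $k>0$, define the convolution operator
$$
T_k\varphi(u)=\int_0^\infty e^{-kt}\bigl(\varphi(u-t)-\varphi(u+t)\bigr)\,dt .
$$

**Lemma 10.** *If $g$ is regular, then the odd function $\chi_k=T_kg/g$ is convex on $[0,\infty)$.*

*Proof.* **1) The second derivative.** Write $\chi_k=A-B$, where
$$
A(u)=\int_0^\infty e^{-kt}\frac{g(u-t)}{g(u)}\,dt,\qquad
B(u)=\int_0^\infty e^{-kt}\frac{g(u+t)}{g(u)}\,dt .
$$
From $(gA)'=g-kgA$ and $(gB)'=-g+kgB$ we get
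$$
A'=1+(W'-k)A,\qquad B'=-1+(W'+k)B .
$$
So $\chi_k'$ is locally Lipschitz. It is enough to prove $\chi_k''(u)\ge0$ at every $u>0$ where $W''(u)$ exists.

Fix such a point, and put $a=W'(u)>0$ and $w=W''(u)$. Convexity of $W'$ and $W'(0)=0$ give $w\ge a/u>0$. A second differentiation yields
$$
\chi_k''(u)=c_-A-c_+B+2a,\qquad c_\pm=w+(a\pm k)^2, \tag{6}
$$
where $A=A(u)$ and $B=B(u)$. Note that $c_+>c_->0$.

**2) A normal density for comparison.** Let $\tilde g(v)=e^{-wv^2/2}$ and $r=a/w\in(0,u]$. At $r$, the first two derivatives of $-\ln\tilde g$ are $a$ and $w$. The counterparts of $A$ and $B$ at that point are
$$
\tilde A=\int_0^\infty e^{-kt+at-wt^2/2}\,dt,\qquad
\tilde B=\int_0^\infty e^{-kt-at-wt^2/2}\,dt\le\frac1k .
$$
The function
$$
\frac{T_k\tilde g(v)}{\tilde g(v)}=2\int_0^\infty e^{-kt-wt^2/2}\sinh(wvt)\,dt
$$
is convex for $v\ge0$. Formula (6), applied to $\tilde g$ at $r$, therefore gives
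$$
c_-\tilde A-c_+\tilde B+2a\ge0. \tag{7}
$$

**3) Comparison of the integrals.** On $[0,\infty)$, the convex function $W'$ lies above its tangent at $u$:
$$
W'(u+t)\ge a+wt,\qquad t\ge-u. \tag{8}
$$
Integrating to the right of $u$, we get $g(u+t)/g(u)\le e^{-at-wt^2/2}$ for $t\geq0$. Hence $B\le\tilde B$.

Put $H(t)=g(u-t)/g(u)$ and $\tilde H(t)=e^{at-wt^2/2}$. The function $H$ is symmetric about $u$ and nondecreasing on $[0,u]$, so $H\ge1$ on $[0,2u]$. The function $\tilde H$ is symmetric about $r$.

Integrating (8) to the left of $u$ gives $H\ge\tilde H$ on $[0,u]$. If $u<t\le2r$, then $0\le2r-t\le2u-t\le u$, and
$$
H(t)=H(2u-t)\ge H(2r-t)\ge\tilde H(2r-t)=\tilde H(t).
$$
Thus $H\ge\tilde H$ on all of $[0,2r]$.

The two symmetries also give
$$
A=\int_0^{2u}e^{-kt}H(t)\,dt+e^{-2ku}B,\qquad
\tilde A=\int_0^{2r}e^{-kt}\tilde H(t)\,dt+e^{-2kr}\tilde B .
$$
Use $H\ge\tilde H$ on $[0,2r]$, $H\ge1$ on $[2r,2u]$, and $1/k\ge\tilde B$. We obtain
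$$
A-\tilde A\ \ge\ \frac{e^{-2kr}-e^{-2ku}}k+e^{-2ku}B-e^{-2kr}\tilde B\ \ge\ -e^{-2ku}(\tilde B-B).
$$

**4) Conclusion.** By (6) and (7),
$$
\chi_k''(u)\ge c_-(A-\tilde A)+c_+(\tilde B-B)\ge\bigl(c_+-c_-e^{-2ku}\bigr)(\tilde B-B)\ge0 .\qquad∎
$$

The next lemma is the simplest case of Schoenberg's variation diminishing property [10].

**Lemma 11.** *Convolution with a Laplace density does not increase the number of sign changes of a bounded continuous function.*

*Proof.* A Laplace density is the convolution of an exponential density with its reflection. So it suffices to treat $\psi(x)=\int_0^\infty ke^{-kt}\varphi(x-t)\,dt$. We have $(e^{kx}\psi)'=ke^{kx}\varphi$, and $e^{kx}\psi(x)\to0$ as $x\to-\infty$.

Let $\psi$ alternate in sign at $x_0<\dots<x_n$, and put $x_{-1}=-\infty$. By the mean value theorem, $\varphi$ has the sign of $\psi(x_i)$ at some point of $(x_{i-1},x_i)$, for each $i=0,\dots,n$. ∎

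*Proof of Theorem 9.* Let $h$ be the density of $\eta$. It is positive and bounded, since it has a normal or Laplace convolution factor. Then
$$
m(x)=\frac{\int u\,g(u)h(x-u)\,du}{\int g(u)h(x-u)\,du}. \tag{9}
$$

*Case 1: $g$ is regular and $\eta=\sum_{j=1}^n\eta_j/k_j$.* For small $|r|$, the moment generating function of $\eta$ is $M(r)=\prod_j(1-r^2/k_j^2)^{-1}$, and
$$
M'(r)=M(r)\sum_j\Bigl(\frac1{k_j-r}-\frac1{k_j+r}\Bigr).
$$
The left side is the two-sided Laplace transform of $yh(y)$, and the right side is that of $\sum_jT_{k_j}h(y)$. Hence these two functions are equal. Convolutions commute, so with $\chi=\sum_j\chi_{k_j}$ we have
$$
\int(x-u)\,g(u)h(x-u)\,du=\int\chi(u)\,g(u)h(x-u)\,du .
$$
Consequently, for $c_0\in\mathbb R$ and $c_1>0$,
$$
\bigl(c_0+c_1x-m(x)\bigr)(g*h)(x)=\int\bigl(c_0+\omega(u)\bigr)g(u)h(x-u)\,du, \tag{10}
$$
where $\omega(u)=(c_1-1)u+c_1\chi(u)$.

By Lemma 10, $\omega$ is odd and convex on $[0,\infty)$. So for some $u_0\in[0,\infty]$ it is nonincreasing between $-u_0$ and $u_0$, and nondecreasing on each of the two remaining rays. The bounded continuous function $(c_0+\omega)g$ therefore has at most three sign changes. By (10) and Lemma 11, the same is true of $c_0+c_1x-m(x)$.

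The function $m$ is odd and continuous, and it is nondecreasing by Efron's theorem. It is bounded by the argument used for (3), since $e^{-k_1|u|}\le h(x-u)/h(x)\le e^{k_1|u|}$. Lemma 4 shows that $m$ is concave on $[0,\infty)$.

*Case 2: $g$ is regular and $\eta$ is any variable of the form (5).* The variable $\eta$ is a weak limit of finite sums of independent Laplace variables: truncate the series, and approximate $cZ$ using the central limit theorem. We have
$$
m(x)=\frac{\mathsf E\,(x-\eta)g(x-\eta)}{\mathsf E\,g(x-\eta)},
$$
and both integrands are bounded continuous functions of $\eta$. So $m$ is a pointwise limit of functions covered by Case 1.

*Case 3: $g$ is any density satisfying* (G). Let $\alpha=W'$ on $[0,I)$ and $\alpha=+\infty$ on $[I,\infty)$. For $u\ge0$, put
$$
\alpha_n(u)=\inf_{0\le v\le u}\{\alpha(v)+n(u-v)\}.
$$
This function is convex and satisfies $0\le\alpha_n(u)\le nu$, so it is nondecreasing and Lipschitz. As $n\to\infty$, it increases to $\alpha(u)$ for every $u\ne I$. The functions
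$$
g_n(u)=\exp\Bigl(-W(0)-\int_0^{|u|}\alpha_n(v)\,dv-\frac{u^2}{2n}\Bigr)
$$
are constant multiples of regular densities, and $g_n\to g$ almost everywhere.

They are all dominated by $\exp\bigl(-W(0)-\int_0^{|u|}\alpha_1\bigr)$. This bound decays exponentially, because $\alpha_1$ is nondecreasing and not identically zero. By dominated convergence in (9), $m$ is a pointwise limit of functions covered by Case 2. Hence it is concave on $[0,\infty)$. ∎
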